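# A direct proof of the characterization of efficient weights for pairwise comparison matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blanquero, Carrizosa and Conde showed that a positive vector of weights is efficient for a positive reciprocal matrix if and only if an associated digraph is strongly connected. Their proof goes through generalized convexity, scalarization, subdifferentials and network flows.

We derive the theorem from the definitions, with one short paragraph for each direction. The same argument covers local efficiency and every strictly increasing change of scale. The description of the efficient set by cones and the efficiency of the row geometric mean follow in a few lines, and the original example of an inefficient eigenvector is checked by hand.

**Keywords:** Analytic Hierarchy Process, Vector Optimization, Strongly connected digraphs, Eigenvector method.

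## 1 Introduction

In the Analytic Hierarchy Process, [9], the judgements of a decision-maker on $N\ge 2$ alternatives are collected in an $N\times N$ matrix $A=(a_{ij})$. Throughout, $A$ is assumed to be *positive reciprocal*,

$$a_{ij}>0,\qquad a_{ij}a_{ji}=1\qquad\text{for all } i,j\in V:=\{1,\ldots,N\}.$$

One looks for weights $x$ in the strictly positive orthant $\mathbb{R}^N_{++}$ whose ratios $x_i/x_j$ are close to the judgements $a_{ij}$. Blanquero, Carrizosa and Conde, [1], expressed this as the vector-optimization problem

$$\min_{x\in\mathbb{R}^N_{++}}\left(\left|\frac{x_i}{x_j}-a_{ij}\right|\right)_{i\ne j}. \tag{$X$}$$

For a strictly increasing $\pi:\mathbb{R}_{++}\to\mathbb{R}$, they also considered

$$\min_{x\in\mathbb{R}^N_{++}}\left(\left|\pi\Big(\frac{x_i}{x_j}\Big)-\pi(a_{ij})\right|\right)_{i\ne j}, \tag{$X_\pi$}$$

which is $(X)$ when $\pi$ is the identity.

The objectives will be called *discrepancies*. A positive vector $y$ *dominates* $x$ if no discrepancy is larger at $y$ than at $x$, and at least one is smaller. The vector $x$ is *efficient* if no positive vector dominates it, and *locally efficient* if no vector in some neighborhood of $x$ does.

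The main theorem of [1] (Theorem 9 and Corollary 10 there) states that efficiency amounts to the strong connectivity of a digraph. It is now a basic tool in the subject, see e.g. [2, 5, 6, 7]. In the original proof, strict quasiconvexity shows that locally efficient vectors are efficient, and this is used to pass to logarithms. The logarithmic problem is scalarized by a result of [4], its subgradient condition is read as a flow problem, and Hoffman's circulation theorem, [8], is applied.

Two later contributions are close to this note. Bozóki and Fülöp, [3, Lemma 3.1], characterize *weak* efficiency by rescaling groups of weights in one direction, and by multiplying inequalities between ratios around a 3-cycle in the other. Both halves of our proof have a precedent in their argument, although for efficiency itself they quote [1]. Furtado and Johnson, [6, Section 2.3], record the block form that $(x_i/x_j)-A$ takes, after a permutation, when the digraph is not strongly connected. Inequality (2) below expresses the same fact. They also refer to a shorter, matrix-based proof of the theorem. We believe it is in the journal version of [5], which we have not been able to consult (the arXiv version states the theorem without proof). It may rest on the same ideas, so we claim no priority over it and cannot offer a line-by-line comparison with it.

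Our purpose is to prove the theorem with no auxiliary result on efficiency and no preliminary reduction: no logarithms, no diagonal or permutation similarity, and no theory of reducible matrices. This is done in Theorem 2. The remaining statements recover the other characterizations in [1] and their two applications.

## 2 A characterization of efficiency

**Definition 1** *For $x\in\mathbb{R}^N_{++}$, the digraph $G(x)=(V,E(x))$ has arcs*

$$E(x)=\Big\{(i,j):\ i\neq j,\ \frac{x_i}{x_j}\ge a_{ij}\Big\}.$$

This digraph is written $G(\log(x))$ in [1].

Call a set $S$ of nodes of a digraph on $V$ *closed* if $\emptyset\ne S\ne V$ and no arc leaves $S$. A digraph fails to be strongly connected iff it has a closed set. Indeed, no path leaves a closed set, and if a node does not reach all the others, then the nodes it reaches, itself included, form a closed set.

All we need about the discrepancies is that, for $\pi$ strictly increasing,

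$$s\mapsto|\pi(s)-\pi(a_{ij})|\ \text{ strictly decreases on }(0,a_{ij}]\text{ and strictly increases on }[a_{ij},\infty). \tag{1}$$

**Theorem 2** *Let $A$ be positive reciprocal, let $\pi:\mathbb{R}_{++}\to\mathbb{R}$ be strictly increasing, and let $x\in\mathbb{R}^N_{++}$. The following are equivalent:*

1. *$x$ is efficient for $(X_\pi)$.*
2. *$x$ is locally efficient for $(X_\pi)$.*
3. *$G(x)$ is strongly connected.*

PROOF

$(1\Rightarrow2)$ holds by definition.

$(2\Rightarrow3)$ Suppose that $G(x)$ has a closed set $S$, that is,

$$\frac{x_i}{x_j}<a_{ij}\qquad\text{for all } i\in S,\ j\notin S. \tag{2}$$

Let $y$ be obtained from $x$ by multiplying the weights in $S$ by $t>1$. For every $t$ close enough to $1$,

$$\frac{x_i}{x_j}<\frac{y_i}{y_j}<a_{ij}\quad\text{and, inverting,}\quad \frac{x_j}{x_i}>\frac{y_j}{y_i}>a_{ji}\qquad\text{for all } i\in S,\ j\notin S.$$

By (1), the discrepancies of these pairs decrease. All other ratios are unchanged. Hence $x$ is dominated by vectors arbitrarily close to it.

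$(3\Rightarrow1)$ Suppose that no discrepancy is larger at $y\in\mathbb{R}^N_{++}$ than at $x$. On an arc $(i,j)$ we have $x_i/x_j\ge a_{ij}$, so by (1) a larger ratio would give a larger discrepancy. Thus $y_i/y_j\le x_i/x_j$, that is,

$$\frac{y_i}{x_i}\le\frac{y_j}{x_j}\qquad\text{for all }(i,j)\in E(x).$$

Since every node reaches every other, all the quotients $y_i/x_i$ are equal. Hence $y$ has the same ratios as $x$, and does not dominate it. □

Taking $\pi$ to be the identity gives Corollary 10 and Theorem 3 of [1], and taking $\pi=\log$ gives Theorem 9 of [1]. Lemma 2 of [1] is the equivalence of statements 1 and 2. Theorem 4 of [1], that $(X)$ and $(X_\pi)$ have the same efficient vectors, follows because statement 3 does not involve $\pi$. The preparatory results of the original proof have thus become consequences.

**Remark 3** In [5], $x$ is called efficient if every positive vector with no larger discrepancy in $(X)$ is proportional to $x$, and a separate lemma, [5, Lemma 5], reconciles this with the usual definition. No such lemma is needed here: that property clearly implies statement 1, and the proof above derives it from statement 3.

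We turn to the description of the efficient set by cones. For $E\subseteq V\times V$ and $k\in V$, put

$$C_E=\{z\in\mathbb{R}^N_+:\ z_i\ge a_{ij}z_j\ \text{ for all }(i,j)\in E\},$$

$$B_{E,k}=\{\log(z):\ z\in C_E\cap\mathbb{R}^N_{++},\ z_k=1\},$$

where the logarithm is taken componentwise. The rescaling used in Theorem 2 serves again, now with $t\le1$.

**Lemma 4** *Let $E\subseteq V\times V$ be such that $C_E$ contains some $x\in\mathbb{R}^N_{++}$. The following are equivalent:*

1. *$(V,E)$ is strongly connected.*
2. *$C_E\subseteq\mathbb{R}^N_{++}\cup\{0\}$.*
3. *$B_{E,k}$ is bounded for every $k\in V$.*

PROOF

$(1\Rightarrow2,3)$ Fix a path from $i$ to $j$, and let $c_{ij}>0$ be the product of the entries of $A$ along it, with $c_{ii}=1$. Every $z\in C_E$ satisfies $z_i\ge c_{ij}z_j$. Hence, if one component of $z$ is positive, all are. Moreover, $z_k=1$ gives $c_{ik}\le z_i\le 1/c_{ki}$ for all $i$.

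$(2\Rightarrow1$ and $3\Rightarrow1)$ Suppose that $(V,E)$ has a closed set $S$. For $0\le t\le1$, let $x^t$ be obtained from $x$ by multiplying the weights in $S$ by $t$. Then $x^t\in C_E$: since no arc leaves $S$, whenever the left side of a constraint is multiplied by $t$, so is the right side. The vector $x^0$ is nonzero and has a zero component, so statement 2 fails. For $k\notin S$, the vectors $\log(x^t/x_k)\in B_{E,k}$ are unbounded as $t\downarrow0$, so statement 3 fails. □

Let $\mathcal{E}$ be the family of sets $E\subseteq V\times V$ that contain at least one of $(i,j)$ and $(j,i)$ whenever $i\ne j$.

**Corollary 5** *For $x\in\mathbb{R}^N_{++}$, the following are equivalent:*

1. *$x$ is efficient for $(X)$.*
2. *$C_{E(x)}\subseteq\mathbb{R}^N_{++}\cup\{0\}$.*
3. *$B_{E(x),k}$ is bounded for every $k\in V$.*
4. *$x\in C_E$ for some $E\in\mathcal{E}$ with $C_E\subseteq\mathbb{R}^N_{++}\cup\{0\}$.*
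5. *$x\in C_E$ for some $E\in\mathcal{E}$ with $(V,E)$ strongly connected.*

PROOF

Since $x\in C_{E(x)}$, Theorem 2 and Lemma 4 give $1\Leftrightarrow2\Leftrightarrow3$. Lemma 4 also gives $4\Leftrightarrow5$. Finally, $E(x)\in\mathcal{E}$ by reciprocity, and $x\in C_E$ means that every $(i,j)\in E$ with $i\ne j$ belongs to $E(x)$. Hence statement 5 holds iff $G(x)$ is strongly connected, and Theorem 2 applies. □

Because $C_{E(x)}$ is a cone in $\mathbb{R}^N_+$, statement 2 holds iff each of its sections $z_k=1$ lies in $\mathbb{R}^N_{++}$. Corollary 5 therefore contains Lemma 13, Theorem 14 and Corollary 15 of [1].

The efficiency of the logarithmic least-squares weights, [1, Corollary 7], can also be read from the digraph.

**Corollary 6** *The row geometric mean, $x_i=\big(\prod_{j} a_{ij}\big)^{1/N}$, is efficient for $(X)$.*

PROOF

Put $b_{ij}=a_{ij}x_j/x_i$. Reciprocity gives $\prod_j x_j=1$, so $\prod_j b_{ij}=1$ for every $i$. Let $\emptyset\ne S\ne V$, and multiply these equalities over $i\in S$. Since $b_{ii}=1$ and $b_{ij}b_{ji}=1$, we are left with

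$$\prod_{i\in S,\ j\notin S}b_{ij}=1.$$

Some factor is at most $1$, and it gives an arc leaving $S$. Thus $G(x)$ has no closed set, and $x$ is efficient by Theorem 2. □

## 3 Inefficiency of the Eigenvector Method

The Eigenvector Method takes as weights a positive eigenvector of $A$. In [1], symbolic computation and interval arithmetic are used to show that these weights are not efficient for

$$A=\begin{pmatrix}1&2&6&2\\ \frac12&1&4&3\\ \frac16&\frac14&1&\frac12\\ \frac12&\frac13&2&1\end{pmatrix}.$$

This can be checked without computing the eigenvalue or the eigenvector. Let $Ax=\lambda x$ with $x\in\mathbb{R}^4_{++}$, so that $\lambda>0$. For a row vector $u$ we have $uA^mx=\lambda^m ux$. Hence $ux>0$ as soon as some $uA^m$ is nonnegative and nonzero. With an arrow denoting right multiplication by $A$,

$$\begin{aligned}
(1,0,-6,0)&\to(0,\tfrac12,0,-1)\to(-\tfrac14,\tfrac16,0,\tfrac12)\to(\tfrac1{12},-\tfrac16,\tfrac16,\tfrac12)\to(\tfrac5{18},\tfrac5{24},1,\tfrac14),\\
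(0,1,-4,0)&\to(-\tfrac16,0,0,1)\to(\tfrac13,0,1,\tfrac23),\\
(0,0,-2,1)&\to(\tfrac16,-\tfrac16,0,0)\to(\tfrac1{12},\tfrac16,\tfrac13,-\tfrac16)\to(\tfrac5{36},\tfrac{13}{36},\tfrac76,\tfrac23).
\end{aligned}$$

It follows that $x_1>6x_3$, $x_2>4x_3$ and $x_4>2x_3$, that is, $x_3/x_j<a_{3j}$ for all $j\ne3$. The set $\{3\}$ is therefore closed in $G(x)$, and by Theorem 2 the eigenvector is not efficient for $(X)$. Any sufficiently small increase of its third weight gives a vector that dominates it.

## References

[1] R. Blanquero, E. Carrizosa and E. Conde. Inferring efficient weights from pairwise comparison matrices. *Mathematical Methods of Operations Research*, 64:271–284, (2006). Statements are numbered here as in the version of November 14, 2003.

[2] S. Bozóki and L. Csató. Theoretical properties of the eigenvector method. arXiv:2603.24274, (2026).

[3] S. Bozóki and J. Fülöp. Efficient weight vectors from pairwise comparison matrices. *European Journal of Operational Research*, 264:419–427, (2018). Cited as in arXiv:1602.03311.

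[4] E. Carrizosa, E. Conde, F.R. Fernández, M. Muñoz and J. Puerto. Pareto-optimality in linear regression. *Journal of Mathematical Analysis and Applications*, 190:129–141, (1995).

[5] S. Furtado and C.R. Johnson. Efficient vectors in priority setting methodology. *Annals of Operations Research*, 332:743–764, (2024). Cited as in arXiv:2305.04886.

[6] S. Furtado and C.R. Johnson. Efficiency analysis for the Perron vector of a reciprocal matrix. *Applied Mathematics and Computation*, 480:128913, (2024). Cited as in arXiv:2404.13713.

[7] S. Furtado and C.R. Johnson. Rank reversals in efficient vectors for pairwise comparisons. arXiv:2611.13958, (2026).

[8] A.J. Hoffman. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. *Proceedings of Symposia in Applied Mathematics*, 10:113–127, (1960).

[9] T.L. Saaty. A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology*, 15:234–281, (1977).
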